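# From Constant Policies to All Policies: A Sharp Reduction for Robust Policy Learning under Concept Drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline policy learning, one can usually compete with a simple policy class even when the best unrestricted policy cannot be learned. We show that this separation largely disappears when the objective is the worst-case reward under concept drift. Consider any convex reward model with bounded information and bounded dual optimizers. Every learner that competes with the *constant* policies to accuracy $r$ from $n$ samples can be turned into one that competes with *all measurable* policies to accuracy $O(\sqrt r)$ from $\tilde O((n+r^{-2})^2)$ samples. Restricting the policy class therefore multiplies the regret exponent by at most four. We prove that four is sharp, and we determine all attainable pairs of positive exponents. The reduction recovers the dual nuisance functions. Root-$n$ regret, previously obtained by assuming an $n^{-1/4}$ nuisance rate, forces the rate $n^{-1/8}$ up to logarithms, and it forces no faster rate. The same method shows that, in any bounded decision problem over a convex model with bounded information, estimating the optimal value is at most quadratically cheaper than learning an optimal decision.

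| | Distribution shift | Nuisance rate sufficient for root-$n$ regret | Nuisance rate necessary | Implied regret against all policies |
|---|---|---|---|---|
| Kitagawa & Tetenov (2018) | None | None needed | None | No guarantee |
| Si et al. (2023) | Joint | None needed | None | No guarantee |
| Wang et al. (2025) | Concept drift | $n^{-1/4}$ | — | — |
| This work | Concept drift | $n^{-1/4}$ | $n^{-1/8}$, sharp | $n^{-1/8}$, sharp |

*Table 1. What root-$n$ regret against a simple policy class requires and implies when the behavior policy is known. Logarithmic factors are omitted. The last row holds under Assumption 2.3.*

## 1. Introduction

A central fact in offline policy learning is that the sample size is governed by the policy class, however complicated the rewards are. With a known behavior policy, importance weighting gives regret of order $\kappa(\Pi)/\sqrt n$ against a class $\Pi$ with Hamming entropy integral $\kappa(\Pi)$ (Kitagawa & Tetenov, 2018; Zhou et al., 2023). The same holds under joint shifts of the covariate and the reward (Si et al., 2023). In both settings the best unrestricted policy may be impossible to learn at any uniform rate.

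Wang et al. (2025) study concept drift, where only the conditional reward distribution changes, within a KL ball at each covariate value. They also obtain regret of order $\kappa(\Pi)/\sqrt n$. However, their dual optimizers are functions of the covariate, and they assume that these functions can be estimated faster than $n^{-1/4}$. Their stated goal is to learn under minimal assumptions. This leaves open whether the nuisance condition belongs to their method or to the problem. We ask:

*Under concept drift, how much must be learnable about each individual before one can choose well from a simple policy class?*

We answer this at the level of exponents, for all algorithms and all convex models satisfying two boundedness conditions. No smoothness, sparsity or dimension assumption is involved.

### 1.1 Our Contributions

**Policy Evaluation.** We convert an arbitrary estimator of an optimal value into a learner of an optimal decision, at the cost of squaring the sample size (Theorem 3.4). The result covers general decision problems, and the square cannot be improved.

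**Policy Learning.** We convert any learner that competes with the constant policies into an estimator of the dual functions, and hence into a learner that competes with all policies (Theorem 4.1). Writing $n^{-\beta(\Pi)}$ for the minimax regret, every class containing the constants satisfies
$$\beta(\Pi_{\rm all})\le\beta(\Pi)\le4\beta(\Pi_{\rm all}).$$
The reduction also has a version that knows neither the covariate distribution nor the behavior policy (Appendix C).

**Sharpness.** Every pair of exponents in $(0,1/2]$ allowed by these inequalities occurs, already with six reward values (Theorem 4.5). Neither convexity nor bounded information can be dropped (Proposition 4.6).

### 1.2 Related Works

**Robust Policy Learning.** Kallus et al. (2022) treat joint shifts with unknown propensities, and Mandal (2026) obtains fast rates for several ambiguity sets. Mu et al. (2022) and Luong et al. (2026) separate covariate and reward shifts on finite covariate spaces. The lower bound of Wang et al. (2025) isolates the complexity of $\Pi$ and does not address their nuisance condition.

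**Nuisance Rates.** Balakrishnan et al. (2023) and Jin & Syrgkanis (2025) prove that first-order debiasing is optimal over *all* distributions compatible with given nuisance errors. These bounds do not constrain a particular model, where higher-order methods can do better (Birgé & Massart, 1995; Robins et al., 2008). Our bounds limit that improvement in every convex model with bounded information. Klaassen (1987) gives a qualitative converse: locally asymptotically linear estimation implies consistent estimation of the influence function.

**Testing versus Learning.** Kong & Valiant (2018) show that an optimal risk can be much cheaper to estimate than an optimal predictor. The closest converses are the following two.

- Kothari & Livni (2018), in parallel with Vadhan (2017), derive learning from refutation for Boolean classes. Their reduction turns $m$ samples into $O(m^3/\epsilon^2)$.
- Jia & Polyanskiy (2025) prove a quadratic relation between testing and estimation, up to a logarithm, for orthosymmetric convex Gaussian sequence models.

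We take the combination of a hybrid argument and boosting from the first line of work. Building a simulator by multiplicative updates and KL projections follows Trevisan et al. (2009) and Vadhan & Zheng (2013). We add a variance bound that makes the cost quadratic, and a test extracted from a policy learner.

## 2. Preliminaries

There are $M\ge2$ actions and a standard Borel covariate space $\mathcal X$. We observe i.i.d. triples $(X_i,A_i,Y_i)$ with $Y_i=Y_i(A_i)$.

**Assumption 2.1.** The potential outcomes lie in $[0,1]$ and are independent of $A$ given $X$. The behavior policy satisfies $\pi_0(a\mid x)\ge\varepsilon>0$.

Until Appendix C, the covariate law $P_X$ and the policy $\pi_0$ are fixed and known. A *model* $\mathcal M$ is a set of laws on $\mathcal Z=\mathcal X\times[0,1]$ with first marginal $P_X$. An *instance* is a tuple $(P^1,\dots,P^M)\in\mathcal M^M$, where $P^a$ is the law of $(X,Y(a))$. We write $P_x$ for the conditional reward law under $P$.

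### 2.1 The KL-distributionally Robust Formulation

Fix $\delta>0$ and let $\rho(p)=\inf\{\mathbb E_qY:D_{\rm KL}(q\|p)\le\delta\}$. The robust policy value of Wang et al. (2025) and the corresponding regret are
$$\mathcal V_\delta(\pi)=\mathbb E\,\rho\big(P_X^{\pi(X)}\big),\qquad \mathcal R_\Pi(\hat\pi)=\sup_{\pi\in\Pi}\mathcal V_\delta(\pi)-\mathcal V_\delta(\hat\pi),$$
where $P^a_X$ denotes $P^a_x$ evaluated at $x=X$. Let $\Pi_0$ be the $M$ constant policies and $\Pi_{\rm all}$ all measurable policies. A learner may return a policy outside the class it competes with.

### 2.2 Strong Duality

For $\theta=(\alpha,\eta)$, put $\ell(y;\theta)=\alpha e^{-(y+\eta)/\alpha-1}+\eta+\alpha\delta$.

**Lemma 2.2** (Wang et al., 2025, Lemma 2.3). $\rho(p)=-\inf_{\alpha>0,\,\eta\in\mathbb R}\mathbb E_p\,\ell(Y;\theta)$.

**Assumption 2.3.** The model satisfies the following.

1. *Bounded optimizers.* There is a rectangle $\Theta=[\underline\alpha,\bar\alpha]\times[-\bar\eta,\bar\eta]$ with $\underline\alpha>0$ such that, for each $P\in\mathcal M$ and almost every $x$, the dual problem for $P_x$ has a minimizer $\theta_P(x)\in\Theta$.
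2. *Convexity.* $\mathcal M$ is convex and closed in total variation.
3. *Bounded information.* There are a law $R$ and a number $B\ge1$ with $D_{\rm KL}(P\|R)\le B$ for all $P\in\mathcal M$.

Part (1) is Assumption 3.3 of Wang et al. (2025), taken uniformly over the model. Part (2) covers Hölder, Sobolev and RKHS balls, shape constraints, and closed convex hulls of arbitrary families. Part (3) holds for rewards in a fixed finite set, and for uniformly bounded conditional densities.

For a function $\theta:\mathcal X\to\Theta$, write $\ell_\theta(x,y)=\ell(y;\theta(x))$, and define
$$V(P)=-P\ell_{\theta_P},\qquad \mathcal E_P(\theta)=P\ell_\theta-P\ell_{\theta_P}.\tag{1}$$
Thus $V(P^a)$ is the robust value of the constant policy $a$, and $\mathcal E_P$ is the excess dual risk. Let $L\ge1$ bound the oscillation of $\ell$ on $[0,1]\times\Theta$.

**Lemma 2.4.** Under Assumption 2.3(1), with $v(\alpha,\eta)=-(1+\delta)\alpha-\eta$,
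$$\rho(P_x)=v(\theta_P(x)),\qquad c\|\theta-\theta_P\|^2\le\mathcal E_P(\theta)\le C\|\theta-\theta_P\|^2,$$
where the norm is that of $L_2(P_X)$.

The proof is in Appendix D.1. By the first identity, the dual optimizers determine the robust reward of every individual.

## 3. Policy Value Estimation under Concept Drift

This section uses only parts (2) and (3) of Assumption 2.3, so we state it for a general decision problem. Let $\mathcal M$ be a set of laws on a standard Borel space $\mathcal Z$. Let each decision $\theta$ have a loss $\ell_\theta$ with values in an interval of length $L$, and let $\theta_P$ minimize $P\ell_\theta$. Define $V$ and $\mathcal E_P$ by (1).

### 3.1 The Estimation Procedure

We maintain a guess $Q\in\mathcal M$ of the true law $P$, and improve it whenever a test can tell that its optimal decision is wrong.

**Definition 3.1** (Audit). An *$(m,r)$-audit* is a family of tests $T_Q:\mathcal Z^m\to[0,1]$, $Q\in\mathcal M$, such that for all $P,Q\in\mathcal M$,
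$$\mathcal E_P(\theta_Q)>r\quad\Longrightarrow\quad P^{\otimes m}T_Q-Q^{\otimes m}T_Q\ge1/4.$$

By averaging over permutations, we take each $T_Q$ to be symmetric. Let $W_i(z_1,\dots,z_i)$ be the integral of $T_Q$ over its last $m-i$ arguments with respect to $Q^{\otimes(m-i)}$. Given a batch $Z_1,\dots,Z_m$, define the score
$$h(z)=\frac1m\sum_{i=1}^mh_i(z),\qquad h_i(z)=W_i(Z_{<i},z)-W_{i-1}(Z_{<i}).\tag{2}$$
Let $\operatorname{proj}(\tilde Q)$ be the minimizer of $D_{\rm KL}(\,\cdot\,\|\tilde Q)$ over $\mathcal M$.

> **Algorithm 1: From an audit to a decision**
>
> **Input:** model $\mathcal M$; $R$ and $B$; an $(m,r)$-audit; failure probability $\zeta$.
>
> 1. Repeat the following $\lceil\log_2(2/\zeta)\rceil$ times.
>    - Set $Q_0=\operatorname{proj}(R)$.
>    - For $t=0,\dots,\lceil128Bm\rceil-1$, draw a fresh batch and form $h$ from $T_{Q_t}$ by (2). Set $Q_{t+1}=\operatorname{proj}(\tilde Q)$, where $d\tilde Q\propto e^{h/8}\,dQ_t$.
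> 2. **Return** the decision $\theta_{Q_t}$, over all iterates of all repetitions, with the smallest loss on a fresh validation sample.

### 3.2 Theoretical Guarantees

**Lemma 3.2.** For every batch, $|h|\le1$, $Qh=0$ and $Qh^2\le1/m$. If the batch is i.i.d. from $P$, then $\mathbb E[Ph]=(P^{\otimes m}T_Q-Q^{\otimes m}T_Q)/m$.

A bounded score with advantage $1/m$ would ordinarily need $m^2$ boosting rounds, and hence $m^3$ samples. The bound $Qh^2\le1/m$ allows a constant step size, so order $m$ rounds suffice.

**Proposition 3.3.** Suppose Assumption 2.3(2)–(3) holds and an $(m,r)$-audit exists with $m\ge L^2/r^2$. For $\zeta\le1/2$, Algorithm 1 uses at most $CBm^2\log(1/\zeta)$ samples, with $C$ absolute. For every $P\in\mathcal M$, its output satisfies $\mathcal E_P(\hat\theta)\le2r$ with probability at least $1-\zeta$.

**Theorem 3.4** (From values to decisions). Suppose Assumption 2.3(2)–(3) holds. Suppose some estimator based on $n$ samples satisfies $|\hat V-V(P)|\le r$ with probability at least $3/4$, for every $P\in\mathcal M$. Then, for $\zeta\le1/2$ and an absolute constant $C$,
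$$CB\,(n+L^2/r^2)^2\log(1/\zeta)$$
samples suffice to find $\hat\theta$ with $\mathcal E_P(\hat\theta)\le8r$ with probability at least $1-\zeta$, for every $P\in\mathcal M$.

The proofs are in Appendices D.2, B.1 and B.2. Combined with Lemma 2.4, the theorem shows that any uniformly root-$n$ estimator of the robust value yields an estimator of $\theta_P$ with error of order $n^{-1/8}$. It applies equally to a Bayes risk, a residual variance, or the optimal value of a policy class without distribution shift.

## 4. Policy Learning under Concept Drift

A policy learner is a weaker object than a value estimator. It reports no number, and it may return an arbitrary personalized policy. We now show that it still provides an audit.

### 4.1 The Learning Algorithm

We give the learner one real action and simulate the others from the guess $Q$. If $Q$ is correct, the learner cannot tell which action is real. If $\theta_Q$ is a poor decision, then either the real action is better than $Q$ predicts and the learner must favor it, or a linear statistic exposes the error.

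> **Algorithm 2: Auditing $Q$ with a policy learner**
>
> **Input:** a learner using $n$ samples; accuracy $r$; samples from the unknown law $P$.
>
> Set $k=\lceil128\log(16L/r)\rceil$ and $n'=\lceil32kL^2/r^2\rceil$.
>
> 1. For $j=1,\dots,k$, run the following trial.
>    - Take $n$ fresh samples $(X_i,Y_i)$. Draw $J$ uniformly from $[M]$ and $A_i\sim\pi_0(\cdot\mid X_i)$.
>    - Whenever $A_i\ne J$, replace $Y_i$ by a draw from $Q_{X_i}$.
>    - Run the learner and record $F_j=\{x:\hat\pi(x)\ne J\}$.
> 2. Let $G(x,y)=\ell(y;\theta_Q(x))+\rho(Q_x)$. On $n'$ fresh samples, compute the average $\hat D_j$ of $\mathbf 1_{F_j}(X)\,G(X,Y)$ for each $j$.
> 3. Let $\hat U=\{x:k^{-1}\sum_j\mathbf 1_{F_j}(x)\le7/16\}$.
> 4. **Reject** if $\max_j\hat D_j>r/2$ or $P_X(\hat U)\ge r/(2L)$.

We run Algorithm 1 with this audit once for each action, obtaining $\hat\theta_1,\dots,\hat\theta_M$. The final policy is
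$$\hat\pi_{\rm all}(x)\in\arg\max_a v(\hat\theta_a(x)).$$

### 4.2 Regret Upper Bound

**Theorem 4.1** (From constant policies to all policies). Suppose Assumptions 2.1 and 2.3 hold, and let $r,\zeta\le1/2$. Suppose some learner using $n$ samples has $\mathcal R_{\Pi_0}(\hat\pi)\le r$ with probability at least $7/8$ on every instance. Let
$$N\ge CB\,(n+r^{-2})^2\log^2(1/r)\log(1/\zeta).$$
Then, on every instance, $N$ logged samples give with probability at least $1-\zeta$:

1. $\max_a\|\hat\theta_a-\theta_{P^a}\|\le C\sqrt r$;
2. $\mathcal R_{\Pi_{\rm all}}(\hat\pi_{\rm all})\le C\sqrt r$.

Moreover, for any class $\Pi$, another $N$ samples give $\hat\pi\in\Pi$ such that, with probability at least $1-2\zeta$,
$$\mathcal R_\Pi(\hat\pi)\le Cr+C\,\frac{1+\kappa(\Pi)+\sqrt{\log(1/\zeta)}}{\sqrt N}.\tag{3}$$

The proof is in Appendix B.3.

### 4.3 Regret Lower Bound

Read in reverse, Theorem 4.1 is a regret lower bound for every model satisfying Assumption 2.3.

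**Definition 4.2** (Exponents). Let $\beta(\Pi)$ be the supremum of $b\in(0,1/2)$ for which some learner has $\mathcal R_\Pi(\hat\pi)\le n^{-b}$ with probability tending to one, uniformly over instances. Define $\gamma$ in the same way for $\max_a\|\hat\theta_a-\theta_{P^a}\|$. An empty supremum is zero.

**Theorem 4.3** (The factor four). Under Assumptions 2.1 and 2.3, every class $\Pi\supseteq\Pi_0$ satisfies
$$\beta(\Pi_{\rm all})\le\beta(\Pi)\le4\gamma\le4\beta(\Pi_{\rm all}).$$
If $\kappa(\Pi)<\infty$, then also $\beta(\Pi)\ge\min\{1/2,2\gamma\}$.

The last statement is the direction studied by Wang et al. (2025). The new content is $\beta(\Pi)\le4\gamma$, which gives the factor four. No such factor exists at $\delta=0$: unrestricted Bernoulli rewards with atomless $P_X$ have $\beta(\Pi_0)=1/2$ and $\beta(\Pi_{\rm all})=0$.

**Corollary 4.4.** Under Assumptions 2.1 and 2.3, the following are equivalent, with all convergence in probability and uniform over the model.

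- (a) Some learner has vanishing regret against $\Pi_0$.
- (b) Some learner has vanishing regret against $\Pi_{\rm all}$.
- (c) $V(P)$ can be estimated consistently.
- (d) $\theta_P$ can be estimated consistently.
- (e) $\{\theta_P:P\in\mathcal M\}$ is totally bounded in $L_2(P_X)$.

**Theorem 4.5** (Sharpness). Fix $\delta>0$, $M\ge2$ and the uniform behavior policy. Models satisfying Assumption 2.3, with rewards in $\{0,\frac15,\dots,1\}$, exist with the following exponents.

1. For each $d\ge2$: $\ \gamma=\beta(\Pi_{\rm all})=1/d$ and $\beta(\Pi_0)=\min\{1/2,4/d\}$. The value $V$ can also be estimated with the latter exponent.
2. For each $0<b\le b'\le\min\{1/2,4b\}$: $\ \beta(\Pi_{\rm all})=b$ and $\beta(\Pi_0)=b'$.

The case $d=8$ shows that $1/8$ is the exact necessary nuisance exponent for $\beta(\Pi_0)=1/2$. For $d\ge8$, value accuracy $r$ costs at most $r^{-d/4-o(1)}$ samples, while excess risk $O(r)$ costs at least $r^{-d/2+o(1)}$. Hence the squares in Theorems 3.4 and 4.1 are optimal.

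**Proposition 4.6.** If either part (2) or part (3) of Assumption 2.3 is dropped, there are models with $\beta(\Pi_0)=1/2$ and $\beta(\Pi_{\rm all})=0$.

These results are proved in Appendices B.4–B.6.

## 5. Discussion

Under concept drift, choosing one action for everyone is polynomially equivalent to learning the best action for each individual. The nuisance condition of Wang et al. (2025) therefore reflects a real requirement of the problem. Further structure can lower its exponent from $1/4$ to $1/8$, but no lower under Assumption 2.3.

The results have three limitations. The actions vary freely over a common model, which excludes restrictions that tie them together, such as constant effects. The constants depend on $\delta$ and $\Theta$. Finally, Algorithm 1 needs KL projections onto $\mathcal M$, and we make no claim about its running time.

## A. Notation

We write $Pf=\int f\,dP$. Unless called absolute, the positive constants $c,C$ may depend on $\delta,\Theta,M,\varepsilon$, and in the examples on the fixed parameters of the construction. Procedures may be randomized. Conditional laws, minimizers and projections are understood as measurable selections. The Hamming entropy integral is $\kappa(\Pi)=\int_0^1\sqrt{\log N_H(t^2,\Pi)}\,dt$, where $N_H$ is the largest covering number of $\Pi$ in normalized Hamming distance over finite samples.

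## B. Deferred Proofs of the Main Results

### B.1 Proof of Proposition 3.3

We use the following result of Csiszár (1975, Theorems 2.1 and 2.2). Suppose $\mathcal M$ is convex, is closed in total variation, and contains a law at finite divergence from $\tilde Q$. Then $\operatorname{proj}(\tilde Q)$ exists, and
$$D_{\rm KL}(P\|\operatorname{proj}(\tilde Q))\le D_{\rm KL}(P\|\tilde Q)\qquad\text{for all }P\in\mathcal M.$$

Consider one repetition. Let $\Phi_t=D_{\rm KL}(P\|Q_t)$, so that $\Phi_0\le B$. Lemma 3.2 and the inequality $e^s\le1+s+s^2$ for $|s|\le1$ give
$$\Phi_{t+1}\le\Phi_t-\frac{Ph}8+\log Qe^{h/8}\le\Phi_t-\frac{Ph}8+\frac1{64m}.\tag{4}$$
In particular, all divergences are finite and all projections exist.

Let $\tau$ be the first $t$ with $\mathcal E_P(\theta_{Q_t})\le r$. On $\{\tau>t\}$, the conditional mean of $Ph$ given the past is at least $1/(4m)$. The conditional mean of $\Phi_{t+1}-\Phi_t$ is then at most $-1/(64m)$. Summing up to $t_*=\lceil128Bm\rceil$ gives
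$$0\le\mathbb E\Phi_{\tau\wedge t_*}\le B-\frac{\mathbb E[\tau\wedge t_*]}{64m}.$$
Hence $\mathbb P(\tau>t_*)\le1/2$. The repetitions are independent, so some candidate has excess risk at most $r$ with probability at least $1-\zeta/2$.

Let $K$ be the total number of candidates, and use $\lceil2L^2r^{-2}\log(4K/\zeta)\rceil$ validation samples. By Hoeffding's inequality, all empirical losses are within $r/2$ of their means with probability at least $1-\zeta/2$. The selected candidate then has excess risk at most $2r$. Since $L^2/r^2\le m$ and $K\le CBm\log(1/\zeta)$, the total sample size is at most $CBm^2\log(1/\zeta)$. ∎

### B.2 Proof of Theorem 3.4

Let $m=\max\{n,\lceil2L^2/r^2\rceil\}$, and let $\hat P_m$ be the empirical law of $m$ samples. Compute $\hat V$ from the first $n$ of them, and set
$$T_Q=\mathbf 1\{\hat V+\hat P_m\ell_{\theta_Q}>2r\}.$$
Under any $P\in\mathcal M$, Chebyshev's inequality gives $|(\hat P_m-P)\ell_{\theta_Q}|\le r$ with probability at least $7/8$. So with probability at least $5/8$, the statistic is within $2r$ of $V(P)+P\ell_{\theta_Q}=\mathcal E_P(\theta_Q)$.

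The test therefore rejects with probability at most $3/8$ when $P=Q$, and at least $5/8$ when $\mathcal E_P(\theta_Q)>4r$. This is an $(m,4r)$-audit, and Proposition 3.3 applies. ∎

### B.3 Proof of Theorem 4.1

We first show that the rejection probability of Algorithm 2 is a $(kn+n',17r)$-audit. Let $F$ be the set from a generic trial, and put $D(F)=P(\mathbf 1_FG)$. Since $|G|\le L$, Chebyshev's inequality gives, conditionally on the trials,
$$\mathbb P\big(|\hat D_j-D(F_j)|\ge r/2\big)\le\frac{4L^2}{n'r^2}\le\frac1{8k}.\tag{5}$$

**Under $P=Q$.** The function $G$ has conditional mean zero given $X$, so $D(F_j)=0$. By (5), the first rejection rule fires with probability at most $1/8$.

The law of the simulated data does not depend on $J$. Thus $J$ is independent of $\hat\pi$, and $\mathbb P(x\in F)=1-1/M\ge1/2$ for every $x$. Hoeffding's inequality gives
$$\mathbb P(x\in\hat U)\le e^{-k/128}\le\frac r{16L}.$$
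By Markov's inequality, the second rule fires with probability at most $1/8$. The total rejection probability is at most $1/4$.

**Under $\mathcal E_P(\theta_Q)>17r$.** Let $e(x)=\mathbb E_{P_x}\ell(Y;\theta_Q(x))+\rho(P_x)$. Then $0\le e\le L$ and $\int e\,dP_X>17r$.

Given $J$, the simulated data come from the instance with $P$ at action $J$ and $Q$ at all other actions. On this instance, the value of the constant policy $J$ minus that of $\hat\pi$ equals
$$\int_F\big(\rho(P_x)-\rho(Q_x)\big)\,dP_X=\int_Fe\,dP_X-D(F).\tag{6}$$
By hypothesis, (6) is at most $r$ with probability at least $7/8$. There are two cases.

*Case 1: $\mathbb P(D(F)>r)\ge1/8$.* With probability at least $1-(7/8)^k\ge7/8$, some trial has $D(F_j)>r$. By (5), the test rejects with probability at least $3/4$.

*Case 2: $\mathbb P(D(F)>r)<1/8$.* By (6), the event $\mathcal G=\{\int_Fe\,dP_X\le2r\}$ has probability at least $3/4$. By Fubini's theorem,
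$$\int e(x)\,\mathbb P(x\in F,\ \mathcal G)\,dP_X\le2r.$$
Let $U=\{x:\mathbb P(x\in F)\le3/8\}$. Outside $U$ we have $\mathbb P(x\in F,\mathcal G)\ge1/8$, so $\int_{U^c}e\,dP_X\le16r$. It follows that $\int_Ue\,dP_X>r$, and hence $P_X(U)>r/L$.

For $x\in U$, Hoeffding's inequality gives $\mathbb P(x\notin\hat U)\le e^{-k/128}\le1/16$. By Markov's inequality, $\hat U$ contains at least half the mass of $U$ with probability at least $7/8$. The test then rejects.

In both cases the rejection probability is at least $3/4$, which proves the audit property.

**Putting the pieces together.** Retain observation $i$ with probability $\varepsilon/\pi_0(A_i\mid X_i)$. The retained observations with action $a$ are i.i.d. from $P^a$, and their number is Binomial$(N,\varepsilon)$.

Apply Proposition 3.3 to each action with failure probability $\zeta/(2M)$, and apply a Chernoff bound to the counts. Since $kn+n'\le C(n+r^{-2})\log(1/r)$, the stated $N$ gives
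$$\max_a\mathcal E_{P^a}(\hat\theta_a)\le34r$$
with probability at least $1-\zeta$. Claim 1 follows from Lemma 2.4. So does Claim 2, because $v$ is linear and
$$\mathcal R_{\Pi_{\rm all}}(\hat\pi_{\rm all})\le2\sum_a\|v(\hat\theta_a)-v(\theta_{P^a})\|.$$

For (3), use the new sample to maximize over $\Pi$
$$-\frac1N\sum_{i=1}^N\frac{\mathbf 1\{A_i=\pi(X_i)\}}{\pi_0(A_i\mid X_i)}\,\ell\big(Y_i;\hat\theta_{A_i}(X_i)\big).$$
The excess dual loss is nonnegative at each $x$. Hence the conditional mean of this criterion lies between $\mathcal V_\delta(\pi)-\sum_a\mathcal E_{P^a}(\hat\theta_a)$ and $\mathcal V_\delta(\pi)$.

For bounded summands that depend on $\pi$ only through $\pi(X_i)$, the Rademacher average over $\Pi$ is at most $C(1+\kappa(\Pi))/\sqrt N$ (Wang et al., 2025, Lemma D.2). Symmetrization and the bounded differences inequality give, with probability at least $1-\zeta$,
$$\mathcal R_\Pi(\hat\pi)\le\sum_a\mathcal E_{P^a}(\hat\theta_a)+C\,\frac{1+\kappa(\Pi)+\sqrt{\log(1/\zeta)}}{\sqrt N}.\tag{7}$$
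This proves (3). ∎

### B.4 Proofs of Theorem 4.3 and Corollary 4.4

Regret increases with the class, so $\beta(\Pi_{\rm all})\le\beta(\Pi)\le\beta(\Pi_0)$. For $0<b<\beta(\Pi_0)$, apply Theorem 4.1 with $r=n^{-b}$ and $\zeta=1/n$. It gives nuisance error $Cn^{-b/2}$ from $n^{2+o(1)}$ samples, so $\gamma\ge b/4$. The plug-in bound in Appendix B.3 gives $\gamma\le\beta(\Pi_{\rm all})$. Finally, (7) and Lemma 2.4 give $\beta(\Pi)\ge\min\{1/2,2\gamma\}$.

For the corollary, (b) implies (a). Each of (a) and (c) implies (d), by Theorems 4.1 and 3.4. Statement (d) implies (b) and (c) by plugging into $v$. Empirical risk minimization over finite nets shows that (e) implies (d).

It remains to show that (d) implies (e). Suppose $N$ samples from $P$ estimate $\theta_P$ within $t$ with probability at least $3/4$. They then identify a member of any $3t$-separated family of size $K$ with that probability. The mutual information is at most $NB$, by comparison with $R^{\otimes N}$. Fano's inequality gives $\frac34\log K\le NB+\log2$, so $K$ is bounded. ∎

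### B.5 Proof of Theorem 4.5

Put $\phi(\lambda,p)=-(\log\mathbb E_pe^{-\lambda Y}+\delta)/\lambda$ and $g(\mu)=\rho(\mathrm{Bern}(\mu))$. The next lemma is proved in Appendix D.3.

**Lemma B.1.** Fix a finite reward set containing $0$, and consider positive probability vectors $p$ with $p(0)<e^{-\delta}$. Then $\phi(\cdot,p)$ has a unique critical point $\lambda(p)>0$, where it attains its maximum $\rho(p)$. The functions $\lambda(p)$ and $\rho(p)$ and the dual optimizer $\theta(p)$ are real analytic. Moreover, $g$ is not a polynomial on any subinterval of $(1-e^{-\delta},1)$.

In both constructions below, $\mathcal X$ is a union of blocks $j\ge1$. Block $j$ has mass $w_j$ and consists of $S_j$ contexts, each of mass $\omega_x=w_j/S_j$. The reward law at $x$ is affine in a parameter $u_x$, which ranges freely over a compact interval. Assumption 2.3 then follows from Lemma B.1 and compactness, with $B=\log6$.

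Suppose $u_x$ is the conditional mean of a bounded function of $Y$. Let $\hat u_x$ be its sample average at $x$, clipped to the parameter interval, with a fixed value if $x$ is unseen. A Chernoff bound for the count and Hoeffding's inequality give, for each fixed $K\ge1$,
$$\mathbb E|\hat u_x-u_x|^K\le C_K\min\{1,(n\omega_x)^{-K/2}\}.\tag{8}$$

#### B.5.1 A model attaining the factor four

**Construction.** Fix $p_0$ as in Lemma B.1 on the six reward values, and let $\lambda_0=\lambda(p_0)$. Choose a nonzero $\Delta_1\in\mathbb R^6$ orthogonal to the five functions $1$ and $y^ke^{-\lambda_0y}$, $0\le k\le3$. Let $\Delta_2$ have mass $1$ at $y=1$ and mass $-1$ at $y=0$. For a small $c_0>0$, put
$$p_{s,t}=p_0+s\Delta_1+t\Delta_2,\qquad|s|,|t|\le c_0.$$

Orthogonality gives
$$\phi(\lambda,p_{s,t})-\phi(\lambda,p_{0,t})=O(|\lambda-\lambda_0|^4),$$
uniformly for $\lambda$ in compact subsets of $(0,\infty)$. Hence $\lambda(p_{s,0})=\lambda_0$ and $\theta(p_{s,0})=\theta(p_0)$. By analyticity, $\theta(p_{s,t})=\theta(p_0)+t\chi(s,t)$ with $\chi$ smooth, and $\lambda(p_{s,t})-\lambda_0=O(|t|)$. Evaluating each of the two objectives at the other's maximizer yields
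$$\rho(p_{s,t})=\psi(t)+O(t^4),\qquad\psi(t)=\rho(p_{0,t}).\tag{9}$$
Also $\psi'(0)=(1-e^{-\lambda_0})/(\lambda_0\mathbb E_{p_0}e^{-\lambda_0Y})>0$.

Take $w_j=1/(j(j+1))$, $a_j=2^{-j}$ and $S_j=\lceil a_j^{-d}\rceil$. At a context $x$ in block $j$, the reward law is $p_{u_x,\,a_ju_x}$ with $u_x\in[-c_0,c_0]$. Thus $u_x$ moves the reward law by a constant amount but moves the robust reward only by order $a_j$. The vectors $p_0,\Delta_1,\Delta_2$ are linearly independent, so some function $\xi$ satisfies $\mathbb E[\xi(Y)\mid X=x]=u_x$.

**The unrestricted exponent.** The map $u\mapsto\theta(p_{u,a_ju})$ is $Ca_j$-Lipschitz. By (8), the plug-in estimator satisfies
$$\mathbb E\|\hat\theta-\theta_P\|^2\le C\sum_ja_j^2\min\{1,S_j/n\}\le Cn^{-2/d}\log n.$$
Hence $\beta(\Pi_{\rm all})\ge\gamma\ge1/d$.

For the converse, take the first $j$ with $S_j\ge2n$. Give action 1 independent uniform values $u_x=\pm c_0$ on this block, and set all other parameters to zero. By (9), for large $j$ the robust advantage of action 1 at $x$ has the sign of $u_x$ and magnitude at least $ca_j$.

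At least half the block is unseen, and the signs there remain independent and uniform given the data. With probability tending to one, any learner errs on at least an eighth of the block. Its regret is then at least $cw_ja_j=n^{-1/d-o(1)}$. So $\gamma=\beta(\Pi_{\rm all})=1/d$.

**Estimating the value.** If $d<4$, average $-\ell_{\hat\theta}$ over a fresh sample. This has exponent $1/2$ by Lemma 2.4. Now let $d\ge4$ and $r=n^{-\min\{1/2,4/d\}}$. We use Taylor expansions with unbiased estimates of powers, as in Birgé & Massart (1995).

We may work with two independent samples of Poisson$(n)$ size, since $Cn$ observations supply them except with exponentially small probability. Condition on the first sample. It determines centers $\bar u_x\in[-c_0,c_0]$ and coefficients $|b_x|\le b$. For fixed $k\ge1$, consider the sum over block $j$
$$\sum_x\omega_xb_x(u_x-\bar u_x)^k.$$
We claim it has an unbiased estimator with variance at most
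$$C_kb^2\,\frac{w_j}n\max\Big\{1,\frac{S_j}{nw_j}\Big\}^{k-1}.\tag{10}$$

To see this, assign the second-sample observations at $x$ uniformly at random to $\lceil n\omega_x\rceil$ cells. The cells are independent. Their common mass $\omega$ satisfies $\min\{n\omega_x,1/2\}\le n\omega\le1$. A cell receives at least $k$ observations with a known probability $q_k\ge(n\omega)^k/(e\,k!)$. On that event let it contribute
$$\omega\,b_x\,q_k^{-1}\prod_{i\le k}\big(\xi(Y_i)-\bar u_x\big),$$
and otherwise zero. The sum of the contributions is unbiased. Adding the second moments over the $w_j/\omega$ cells gives (10).

Fix $\epsilon\in(0,1)$ and let $f_j(u)=\rho(p_{u,a_ju})$. Each derivative of $f_j$ is bounded uniformly in $j$.

*Blocks with $S_j\le n^{1-\epsilon}$.* There are $O(\log n)$ of these, and each has $w_j=n^{-o(1)}$. Expand $f_j$ about $\hat u_x$ to degree $K-1$, where $K\ge1/\epsilon$, and estimate each term as above. By (8) and (10), the total expected error is at most $n^{-1/2+o(1)}$.

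*Blocks with $S_j>n^{1-\epsilon}$.* Here $a_j^4\le Cr^{1-\epsilon}$. By (9),
$$f_j(u)=\sum_{k=0}^3\frac{\psi^{(k)}(0)}{k!}a_j^ku^k+O(a_j^4).$$
Estimate the linear term in every such block. By (10), this has total variance $O(1/n)$. Estimate the term of degree $k\in\{2,3\}$ only when $a_j^k>r$, and drop it otherwise. The total bias is $O(r^{1-\epsilon})$.

There are $O(\log n)$ retained terms of degree $2$ or $3$. By (10), each has variance at most
$$n^{o(1)}\big(n^{-1}+a_j^{2k-d(k-1)}n^{-k}\big).$$
Since $2k-d(k-1)\le0$, $a_j>r^{1/k}$ and $n^{-1}\le r^{d/4}$,
$$a_j^{2k-d(k-1)}n^{-k}\le r^{2-d(k-1)/k+dk/4}=r^{2+d(k-2)^2/(4k)}\le r^2.$$

Altogether $\mathbb E|\hat V-V|\le r^{1-\epsilon}n^{o(1)}$, and $\epsilon$ is arbitrary. Choosing the action with the largest estimated value gives $\beta(\Pi_0)\ge\min\{1/2,4/d\}$. Theorem 4.3 gives equality. This proves part 1.

#### B.5.2 A model attaining the factor one

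Let $q\ge1$, $w_j=2^{-j}$ and $S_j=\lceil2^{qj}\rceil$. Rewards are $\mathrm{Bern}(u_x)$, where $u_x$ lies in a nondegenerate compact interval $I\subset(1-e^{-\delta},1)$. By (8),
$$\mathbb E\|g(\hat u)-g(u)\|_{L_1(P_X)}\le C\sum_j\min\{w_j,\sqrt{w_jS_j/n}\}\le Cn^{-1/(1+q)}\log n.$$
So both value estimation and unrestricted policy learning achieve the exponent $1/(1+q)$.

For the lower bound we match moments, as in Lepski et al. (1999). Fix $k\ge2$. By Lemma B.1, some divided difference of $g$ of order $k+1$ on $I$ is nonzero. Normalize the positive and negative parts of its weights. This gives priors $\nu_+,\nu_-$ on $I$ with equal moments up to order $k$ and
$$\nu_+g-\nu_-g=2\Gamma>0.$$
Choose $u_*\in I$ with $g(u_*)=(\nu_+g+\nu_-g)/2$. Draw the means of action 1 on block $j$ independently from $\nu_\pm$, and set all other means to $u_*$.

Let $n=\lfloor S_j^{1-1/k}/w_j\rfloor$ and let $j\to\infty$. The probability that some context of the block occurs more than $k$ times is at most
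$$S_j(nw_j/S_j)^{k+1}\le S_j^{-1/k}.$$
Outside this event the two data distributions agree, by moment matching. Their total variation distance is therefore $o(1)$.

The observed fraction of the block is $o_P(1)$, and the unseen means remain i.i.d. from the prior given the data. Let $\varphi$ be the fraction of the block that $\hat\pi$ assigns to action 1. Chebyshev's inequality gives
$$\frac{\mathcal R_{\Pi_0}(\hat\pi)}{w_j}=\begin{cases}\Gamma(1-\varphi)+o_P(1)&\text{under }\nu_+,\\ \Gamma\varphi+o_P(1)&\text{under }\nu_-.\end{cases}$$
The event $\{\varphi\ge1/2\}$ has the same probability under both priors, up to $o(1)$. So under one of them the regret exceeds $\Gamma w_j/3$ with probability at least $1/2-o(1)$. Hence $\beta(\Pi_0)\le1/(1+q(1-1/k))$. Letting $k\to\infty$ gives $\beta(\Pi_0)=\beta(\Pi_{\rm all})=1/(1+q)$.

#### B.5.3 The whole region

Take the first model with $d=1/b$ and the second with $1+q=1/b'$. Place them on disjoint covariate sets of mass $1/2$ each, with independently varying parameters. Value estimates add across the two parts, and unrestricted policies can be learned on each part separately. Each lower bound persists when all actions are made identical on the other part. Each exponent is therefore the minimum of its values on the two parts. This gives $\beta(\Pi_{\rm all})=b$ and $\beta(\Pi_0)=b'$. ∎

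### B.6 Proof of Proposition 4.6

**Without convexity.** Let $X$ be uniform on $[0,1]$. Let the Bernoulli mean be any measurable function taking two fixed values in $(1-e^{-\delta},1)$. Then $V$ is an affine function of $\mathbb EY$, so $\beta(\Pi_0)=1/2$. Now draw the means independently for each action on $2n$ equal intervals. At least half the intervals are unseen, so the regret against $\Pi_{\rm all}$ stays bounded away from zero.

**Without bounded information.** Use blocks with $w_j=2^{-j}$ and $S_j=\epsilon_j^{-1/\epsilon_j}$, where $\epsilon_j=2^{-j^2}$. The parameter of block $j$ is an arbitrary law $\nu_j$ on $\{-1,1\}^{S_j}$, with mean vector $f_j$. A *message* is a vector $\xi(x)=\sigma(x)I_x/\epsilon_j$, where $\sigma\sim\nu_j$ and the $I_x$ are independent $\mathrm{Bern}(\epsilon_j)$ variables.

Fix $\mu_0\in(1-e^{-\delta},1)$ and a small $c_0>0$. Encode the $3^{S_j}$ possible messages as distinct points of $(1-t_j,1)$, where $t_j=c_0\exp(-4^{S_j})$. At context $x$, the reward is:

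- $0$, with probability $1-\mu_0-c_0f_j(x)$;
- an encoded message, with probability $\mu_0/2$;
- $1$, otherwise.

This model is affine in $(\nu_j)$ and closed. For small $c_0$, the divergence curve in Appendix D.3 is uniformly close on compact sets to that of $\mathrm{Bern}(\mu_0)$, so Assumption 2.3(1) holds. The robust reward at $x$ is within $t_j$ of
$$g(\mu_0+c_0f_j(x))=\sum_kb_kf_j(x)^k,\qquad|b_k|\le C2^{-k}.$$

To estimate $V$, discard the blocks with $w_j<n^{-1/2}$. With probability tending to one, each of the $O(\log n)$ remaining blocks supplies at least $cnw_j$ messages. We treat them in three cases.

- *If $t_j>n^{-1/2}$,* the block has polylogarithmically many context–reward pairs. Insert the empirical laws into the dual problem restricted to $\Theta$, whose value is Lipschitz in total variation.
- *Otherwise, if $1/\epsilon_j<\log_2n$,* average the messages. This estimates each $f_j(x)$ with variance $O(\log n/(nw_j))$. Clip the estimate to $[-1,1]$ and insert it into $g$.
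- *In the remaining case,* truncate the series at $k\le\log_2n$. For $k$ independent messages, $S_j^{-1}\sum_x\prod_{i\le k}\xi_i(x)$ is unbiased for $S_j^{-1}\sum_xf_j(x)^k$. Its second moment is at most $1+\epsilon_j^{-k}/S_j\le2$. Average it over disjoint groups of messages.

In each case the block contributes error at most $n^{-1/2+o(1)}$. So $\beta(\Pi_0)=1/2$.

For the lower bound, let $\nu_j$ for action 1 be the point mass at a uniformly random sign vector, and let all other parameters be uniform laws. Take $n=1/(4\epsilon_j)$. A given context is neither sampled nor revealed in a message with probability at least $1/2$, and its sign then remains uniform. The regret against $\Pi_{\rm all}$ has mean at least $cw_j$ and never exceeds $w_j$. It is therefore at least $cw_j/2=n^{-o(1)}$ with probability at least $c/2$. So $\beta(\Pi_{\rm all})=0$. ∎

## C. Generalization to an Unknown Covariate Distribution

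Algorithms 1 and 2 use $P_X$. If the given learner works for every covariate law, this knowledge can be removed.

**Theorem C.1.** Let $\mathcal K$ be a set of conditional reward laws, and let $r\le1$. Suppose that for every covariate law $\nu$, the model $\{\nu\otimes p:p\in\mathcal K\}$ satisfies Assumption 2.3 with the same $\Theta$ and $B$, and has an $(m,r)$-audit with $m\ge L^2/r^2$. Then one estimator, using $CBm^2\log(2L/r)$ samples, satisfies $\mathbb E\,\mathcal E_P(\hat\theta)\le7r$ for every $P=P_X\otimes p$ with $p\in\mathcal K$.

By Appendix B.3, such a learner supplies the required audits. Apply the theorem to the observations with $A=a$, whose covariate law dominates $\varepsilon P_X$. This gives the bounds in Claims 1 and 2 of Theorem 4.1 in expectation, with one more logarithm, without knowing $P_X$ or $\pi_0$.

*Proof.* Take $2N-1$ observations, where $N=\lceil CBm^2\log(2L/r)\rceil$. To compute $\hat\theta(x)$, append the query point as $X_{2N}=x$. For the analysis, draw it from $P_X$.

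Run Algorithm 1 with $\zeta=r/(2L)$ and $\lceil512Bm\rceil$ rounds per repetition, consuming the observations in order. Call the multiset of unconsumed covariates the *pool*. At each step use its empirical law $\nu$ as the covariate law, and write $P_\nu=\nu\otimes p$. Carry each iterate to the next pool through its conditional reward law. At most $N$ observations are consumed, so the pool always has between $N$ and $2N$ points.

Given the consumed observations and the pool, the next batch is a sample without replacement from the pool, with fresh rewards. Its $i$th draw has conditional law within $(i-1)/N$ of $P_\nu$ in total variation. This changes the telescoping sum in Lemma 3.2 by at most $m^2/(2N)$, and its final term by at most the same amount. For $N\ge16m^2$, we obtain $\mathbb E[P_\nu h]\ge3/(16m)$ whenever the excess risk on the pool exceeds $r$.

Use the potential
$$\Phi_t=\frac1N\sum_{x\in\text{pool}}D_{\rm KL}(p_x\|Q_{t,x}).$$
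It starts at no more than $2B$, and deleting points cannot increase it. By (4), each round before success lowers its mean by at least $1/(128m)$. As in Appendix B.1, with probability at least $1-\zeta/2$ some candidate has excess risk at most $r$ on its own pool. Excess losses are pointwise nonnegative, so it has excess risk at most $2r$ on every later pool.

The validation bound also holds without replacement. Indeed, after integrating out the rewards, the moment generating function is at most its with-replacement counterpart (Hoeffding, 1963, Theorem 4). With probability at least $1-\zeta$, the selected candidate therefore has excess risk at most $3r$ on the pool before validation, and at most $6r$ on the final pool.

By exchangeability, $X_{2N}$ is uniform on the final pool given everything the algorithm has used. Hence $\mathbb E\,\mathcal E_P(\hat\theta)\le6r+L\zeta\le7r$. ∎

## D. Proofs of Technical Lemmas

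### D.1 Proof of Lemma 2.4

Fix $x$, take expectations under $P_x$, and let $w=e^{-(Y+\eta)/\alpha-1}$. The minimizer has $\alpha>0$, so the gradient vanishes there. The two first-order conditions are
$$\mathbb Ew=1,\qquad\mathbb E[w\log w]=\delta.$$
The first gives $\mathbb E\ell=\alpha+\eta+\alpha\delta$, which is the claimed identity. Since $w$ is Lipschitz in $Y$ uniformly on $\Theta$, the second gives
$$\delta\le\mathbb E[w(w-1)]=\operatorname{Var}(w)\le C\operatorname{Var}(Y).$$

At any $\theta\in\Theta$, the Hessian of $\ell$ is $\alpha^{-1}w\,bb^\top$, where $b=(-(Y+\eta)/\alpha,\,1)^\top$. The factor $\alpha^{-1}w$ is bounded above and away from zero. The matrix $\mathbb E[bb^\top]$ has bounded trace and determinant $\operatorname{Var}(Y)/\alpha^2\ge c$. So the expected Hessian lies between $cI$ and $CI$ throughout $\Theta$. Apply Taylor's theorem and integrate over $x$. ∎

### D.2 Proof of Lemma 3.2

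By construction, $|h_i|\le1$ and $Qh_i=0$. Fix $Z_{<i}$, and view $T_Q$ as a symmetric function of $k=m-i+1$ independent $Q$-distributed arguments $Z_1',\dots,Z_k'$. Its first-order projection in the sense of Hoeffding (1948) is $\sum_{j\le k}h_i(Z_j')$. These terms are orthogonal, so
$$k\,Qh_i^2\le\operatorname{Var}(T_Q)\le1/4.$$
Minkowski's inequality now gives
$$(Qh^2)^{1/2}\le\frac1m\sum_{k=1}^m\frac1{2\sqrt k}\le\frac1{\sqrt m}.$$
Finally, $\mathbb E[Ph_i]=\mathbb EW_i(Z_{\le i})-\mathbb EW_{i-1}(Z_{<i})$. Summing over $i$ telescopes to $P^{\otimes m}T_Q-Q^{\otimes m}T_Q$. ∎

### D.3 Proof of Lemma B.1

For $\alpha=1/\lambda$, the best $\eta$ in Lemma 2.2 is $\alpha(\log\mathbb E_pe^{-\lambda Y}-1)$. Substituting it gives $\rho(p)=\sup_{\lambda>0}\phi(\lambda,p)$. With $q_\lambda\propto e^{-\lambda y}p$,
$$\partial_\lambda\phi=\frac{\delta-D_{\rm KL}(q_\lambda\|p)}{\lambda^2}.$$
The divergence has derivative $\lambda\operatorname{Var}_{q_\lambda}(Y)>0$, and it increases from $0$ to $\log(1/p(0))>\delta$. So there is a unique critical point, and it is the maximizer. The analytic implicit function theorem gives analyticity.

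For $u\le\mu$, the divergence of $\mathrm{Bern}(u)$ from $\mathrm{Bern}(\mu)$ lies between $(1-u)\log\frac1{1-\mu}-\log2$ and $(1-u)\log\frac1{1-\mu}$. Hence, for $\mu$ close to $1$,
$$\frac\delta{\log\frac1{1-\mu}}\le1-g(\mu)\le\frac{\delta+\log2}{\log\frac1{1-\mu}}.$$
No polynomial behaves this way as $\mu\to1$. Since $g$ is analytic on $(1-e^{-\delta},1)$, it is not a polynomial on any subinterval. ∎
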